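# Weighting Saves at Most a Quarter of the True Gene Trees ASTRAL Needs in the Asymptotic Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted ASTRAL discounts a gene tree quartet by the exponential of its total terminal branch length. This lowers the number of true gene trees needed to resolve a short species tree branch, and it raises the question of how much a better weight could achieve. We answer the question for *additive* methods, which score each unrooted species tree topology by summing a locally bounded function of the unrooted gene trees and their branch lengths. We assume the multi-species coalescent with a known constant substitution rate, on species trees that need not be ultrametric and whose internal branches have length at least $f$. For every additive method, the worst-case error exponent is at most $(1+O(f))f^2$. Steep exponential weights approach this bound as $f\to0$, and unweighted ASTRAL attains three quarters of it. Thus, for small error probability and small $f$, no weighting saves more than a quarter of the genes in the worst case, although the same data allow an exponent of order $f$. We also show, on four species, that a uniform constant-factor gain over ASTRAL is fragile. For fixed small $f$, it is destroyed on some trees by rate variation whose variance is exponentially small in the tree height.

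**Key words:** Phylogenomics, ILS, ASTRAL, quartet weighting, sample complexity, lower bounds.

## Introduction

Under the multi-species coalescent (MSC), gene trees often disagree with the species tree around short branches. ASTRAL (Mirarab et al., 2014) handles this disagreement by letting every gene tree vote on every quartet. When the shortest branch has length $f$ in coalescent units (CU), it needs a number of genes proportional to $f^{-2}$ (Shekhar et al., 2018).

Zhang and Mirarab (2022) made the votes unequal. Their method wASTRAL-bl gives a quartet the weight $e^{-L}$, where $L$ is the sum of its four terminal branch lengths. On true gene trees, they showed that this weight improves the constant in front of $f^{-2}$. They also showed that the improvement survives rate variation across genes, provided that its variance is exponentially small in the length of the tree. Weighting has since been added to other methods (Han and Molloy, 2025; Liu and Warnow, 2023).

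There seems to be much room for better weights. With exact branch lengths, on the order of $1/f$ genes suffice for GLASS, which takes minima across genes (Mossel and Roch, 2010). The stronger information-theoretic lower bounds that we know of rely on an extra source of noise. Mossel and Roch (2017) use finite sequence length (see also Dasarathy et al., 2017), and Hill and Roch (2025) use random rates across loci. Neither result limits a weight that sees exact branch lengths under a constant rate.

Here, we show that this room cannot be used in the worst case. We allow an arbitrary locally bounded score of the entire unrooted gene tree, and we determine the best worst-case error exponent, including its constant, as $f\to0$. The exponential weight, with a steeper exponent, is asymptotically optimal. We then show that sensitivity to exponentially small rate variation is shared by every weighting with a uniform gain.

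## Result

### The limit of weighting

We say that a method has *rate* $\rho$ if its failure probability with $k$ genes is $(1-\rho+o(1))^k$. For small $\rho$, it needs about $\rho^{-1}\log(1/\epsilon)$ genes to reach a small error probability $\epsilon$. The table gives worst-case rates on true gene trees as $f\to0$, for any fixed number $n\ge4$ of species. Lengths are in CU, and species trees need not be ultrametric.

| Method | Worst-case rate |
|---|---|
| ASTRAL | $(\frac34+o(1))f^2$ |
| Quartet weights $e^{-\gamma L}$ | $\big(1-\frac1{4(1+2\gamma)^2}+o(1)\big)f^2$ |
| **Any additive method** | **at most $f^2e^f$** |
| Rooted triplet weights (Proposition 3) | at least $(1-o(1))f$ |

The upper bound (Theorem 1) holds for every $f\in(0,1)$. The score may be negative or discontinuous, may treat the species differently, and may be tuned to $f$.

### Why the limit arises

Consider three ingroup species and a distant outgroup. The informative genes are those in which two ingroup lineages coalesce early, so a good weight must fall quickly as that coalescence is delayed. The time at which the outgroup joins is noise, so the weight should be less sensitive to it. To beat ASTRAL by more than a factor $4/3$, a weight must fall faster with the first time than with the second.

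For an exponential weight, this means penalizing the outgroup's terminal branch less than the average terminal branch. Without a clock, any of the four species can be the outgroup, and they cannot all be penalized less than average. Most of the proof is spent reducing an arbitrary score to an exponential one.

### Sensitivity to rate variation

Fix a small $f$ and take four species. If a method beats ASTRAL by a fixed factor on all ultrametric trees, its votes must shrink exponentially as the ingroup divergence becomes older. A very small fraction of genes with short ingroup branches then supplies nearly all of the noise. Theorem 2 turns this into examples where both the variance of the rate multipliers and the rate of the method are exponentially small in the tree height. Unweighted ASTRAL is unaffected in these examples.

## Discussion

### Further observations based on the results

Let $\lambda$ be the number of substitutions per site per CU. Proposition 1 gives the signal-to-noise ratio of one gene's vote in wASTRAL-bl as

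$$\frac{\sqrt{(1+4\lambda)(1+4\lambda/3)}}{1+2\lambda}\sqrt{\frac32}\,f+O(f^2).$$

In the version of Zhang and Mirarab (2022) that we worked from, Proposition 2 has $1+4\lambda$ as the numerator. That would allow a fourfold saving, and our calculation corrects it. Their conclusion that weighting helps under the naive model stands. The improvement factor in their Proposition 3 already has the limit $\sqrt{4/3}$ as $\lambda\to\infty$.

Theorem 1 also covers bounded scores computed from sequences or estimated gene trees, including support and hybrid weights. It does not conflict with the large gains observed on noisy gene trees. Those gains are measured against ASTRAL on the same noisy input, whereas our baseline is ASTRAL on true gene trees.

### Limits and future work

Our bounds are worst-case statements, and the trees that witness them may have very long terminal branches. A weight tuned to a particular species tree may do better on that tree. We fix the method and let $k\to\infty$, so we do not determine the best constant at a fixed error probability. Theorem 2 fixes $f$ and lets the height grow, while Proposition 3 of Zhang and Mirarab takes $f\to0$ with the other lengths fixed.

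Proposition 3 below gives three ways to obtain a rate of order $f$: assume a clock, work with rooted trees, or stop summing over genes. All three use exact branch lengths, and their behavior under estimation error remains to be studied.

## Material and Methods

### Common notations and background

Let $\mathcal S_{n,f}$ be the set of rooted binary species trees on $n$ species, with positive CU branch lengths and all internal branches of length at least $f\in(0,1)$. Gene trees are independent draws from the MSC with one lineage per species. As in the *naive model* of Zhang and Mirarab, observed lengths are CU lengths multiplied by a constant $\lambda$. We rescale so that $\lambda=1$.

Trees in $\mathcal S_{n,f}$ need not be ultrametric. Since no coalescence occurs on a terminal branch, this is equivalent to giving each terminal branch of an ultrametric tree its own substitution rate, shared by all genes.

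An *additive method* is a measurable real function $w(T,G)$ of an unrooted binary topology $T$ and an unrooted gene tree $G$ with branch lengths. We require $w$ to be *locally bounded*, meaning bounded when the branch lengths range over a compact subset of $(0,\infty)$. The method maximizes $\sum_G w(T,G)$. It fails if a wrong topology scores at least as much as the true topology $T_S$. The function $w$ may depend on $n$, $f$ and $\lambda$, but not on $k$.

Let $w_\gamma(T,G)$ be the sum of $e^{-\gamma L}$ over the quartets of $G$ displayed by $T$. Then $w_0$ is ASTRAL, and $w_\lambda$ is wASTRAL-bl for the original value of $\lambda$.

For a real random variable $X$, put

$$\rho(X)=1-\inf_{\theta\ge0}\mathbb E e^{-\theta X}.$$

We use Chernoff's theorem, which needs no moment assumptions (Bahadur, 1971; Chernoff, 1952). For independent copies $X_i$ of $X$, the probability $P(X_1+\dots+X_k\le0)$ is at most $(1-\rho(X))^k$, and its $k$th root tends to $1-\rho(X)$. The rate of $w$ on $S$ is therefore

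$$\rho(w,S)=\min_{T\ne T_S}\rho\big(w(T_S,G)-w(T,G)\big).$$

We write $\kappa(z)=e^z+e^{-z}-2$ and note that $\kappa(z)\ge z^2$.

### Theoretical results: optimal rates and robustness

All proofs are in the Appendix. We begin with the exact distribution behind weighting by length.

**Proposition 1.** *Let a species quartet have unrooted internal length $\delta$ and total terminal length $L_0$. Let $L$ be the total terminal length of its gene tree, and put $x=(L-L_0)/2$. For either rooted shape, the joint density of $x>0$ with each wrong topology and with the correct topology is, respectively,*

$$p_-(x)=\tfrac12e^{-x}\big(1-e^{-2(x-\delta)}\big)\mathbf 1_{x>\delta},\qquad p_+(x)=p_-(x)+e^{-x}\min(x,\delta).$$

**Proposition 2.** *For fixed $n\ge4$ and $\gamma\ge0$, as $f\to0$,*

$$\inf_{S\in\mathcal S_{n,f}}\rho(w_\gamma,S)=\Big(1-\frac1{4(1+2\gamma)^2}+o(1)\Big)f^2.$$

Our main result says that the limit $\gamma\to\infty$ cannot be beaten.

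**Theorem 1.** *For every $n\ge4$, $f\in(0,1)$ and additive method $w$,*

$$\inf_{S\in\mathcal S_{n,f}}\rho(w,S)\le f^2e^f.$$

*Consequently, $\sup_w\inf_S\rho(w,S)=(1+o(1))f^2$ as $f\to0$, which is $4/3+o(1)$ times the worst-case rate of ASTRAL.*

**Remark.** Suppose that bounded scores are computed from data generated from the unrooted gene tree by a fixed random mechanism, such as a stationary reversible substitution model. By Jensen's inequality, replacing the scores by their conditional means given $G$ cannot lower the rate. Theorem 1 therefore applies to such scores too.

In the *variable rate model* of Zhang and Mirarab, each gene independently draws a vector of mean-one multipliers for segments of the species tree. Its branch lengths are scaled accordingly. We only need to vary the terminal branches.

**Theorem 2.** *Fix $f\in(0,1)$ and $\iota>f(e^{3f}-1)/4=(\frac34+O(f))f^2$. There are $C,c_0>0$ with the following property. Let $w$ be an additive method with rate greater than $\iota$ on every ultrametric tree in $\mathcal S_{4,f}$. For arbitrarily large $Y$, there is an ultrametric tree in $\mathcal S_{4,f}$ of height $4Y$, with multipliers of variance at most $Ce^{-c_0Y}$, on which the rate of $w$ is at most $Ce^{-c_0Y}$.*

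Finally, the restrictions in Theorem 1 are needed. Let $l_G$ denote path length in $G$.

**Proposition 3.** *Fix $n$ and $f$. The following methods have worst-case rate at least $1-e^{-f}$, up to a term that vanishes as $\gamma\to\infty$ in (i) and (ii).*

*(i) On ultrametric species trees, weight the quartet $ab|cd$ by $\exp(-\gamma\min\{l_G(a,b),l_G(c,d)\})$.*

*(ii) On all of $\mathcal S_{n,f}$, given rooted gene trees, score rooted topologies by their shared triplets. Weight a triplet with terminal lengths $\ell_a,\ell_b,\ell_c$ and internal length $s$ by $\exp(-\gamma(\ell_a+\ell_b+\ell_c-s))$.*

*(iii) On all of $\mathcal S_{n,f}$, apply the four-point method to the distances $\min_G l_G(a,b)$.*

Part (iii) is the idea of GLASS, and (i) and (ii) are smoothed versions of it. The proof of Theorem 1 also borrows two general ideas. One is the convexity of exponential-moment bounds on tests (Goldenshluger et al., 2015). The other is averaging over translations, as in the Hunt–Stein theorem (Bondar and Milnes, 1981).

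## Appendix: Proofs

### Reduction to four species

**Lemma 1.** *For every additive method $w$ on $n>4$ species and every $\eta>0$, there is an additive method $\bar w$ on four species such that*

$$\inf_{\mathcal S_{n,f}}\rho(w,\cdot)\le\inf_{\mathcal S_{4,f}}\rho(\bar w,\cdot)+\eta.$$

*If $w=w_\gamma$, then $\bar w$ has the same rates as $w_\gamma$ on four species.*

*Proof.* Given $S$ on $\{a,b,c,d\}$, extend the terminal branch of $d$ downward by a large fixed length. Attach below it a fixed tree on $n-3$ species, with internal branches of length at least $f$. Let $\mathcal A$ be the event that these lineages all coalesce before the top of the extension, with branch lengths in a fixed compact subset of $(0,\infty)$. We can arrange $P(\mathcal A)\ge1-\eta$, independently of $S$.

Given $\mathcal A$, the full gene tree $G'$ is a gene tree $G$ of $S$ with an independent subtree grafted at $d$. The law of that subtree does not depend on $S$. Put $\bar w(q,G)=\mathbb E[w(T_q,G')\mid G,\mathcal A]$, where $T_q$ is the quartet $q$ with the fixed clade in place of $d$. This function is locally bounded.

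For corresponding score differences $X$ and $\bar X$, Jensen's inequality gives $\mathbb Ee^{-\theta X}\ge(1-\eta)\mathbb Ee^{-\theta\bar X}$. Hence $\rho(X)\le\rho(\bar X)+\eta$.

For $w_\gamma$, only quartets made of $a,b,c$ and one clade member contribute to $X$. Each of their weights is the weight of $G$ times an independent positive factor. ∎

### Proof of Proposition 1

Let the species quartet be $ab|cd$. Its internal branch consists of one rooted branch (caterpillar shape) or two (balanced shape).

Suppose first that a coalescence occurs there. The gene topology is then correct, and $x$ is the sum of the waiting times of the pairs $ab$ and $cd$. On this event the two times have joint density $e^{-x}$. For either shape, given their sum $x$, the first time ranges over a set of length $\min(x,\delta)$. This gives the last term of $p_+$.

With the remaining probability $e^{-\delta}$, three lineages enter one population and the fourth joins after a time $h\ge0$, where $h=0$ for the balanced shape. The three topologies are symmetric, so consider $ab|cd$ with $d$ joining last. Let $a,b$ coalesce at time $t$ and $c,d$ at time $h+u$, so that $x-\delta=t+u$.

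The topology is $ab|cd$ exactly when no other pair coalesces before $m=\min(t,h+u)$. The joint density is thus $e^{-t-u}e^{-2m-2(m-h)_+}$. Integrate the second factor over $t$ along $t+u=z$. For $z\le h$ we get $\frac12(1-e^{-2z})$. For $z>h$ we get

$$\tfrac12(1-e^{-2h})+2\int_h^{(h+z)/2}e^{-4m+2h}\,dm=\tfrac12(1-e^{-2z}).$$

Multiplying by $e^{-\delta}e^{-z}$ gives $p_-$. ∎

### Proof of Proposition 2

Let $X$ be one gene's weight for the correct resolution of a quartet minus its weight for one wrong resolution. Put $\beta=2\gamma$ and $\phi(x)=\theta e^{-\beta x}$, and rescale $X$ by $e^{\gamma L_0}$. Then

$$1-\mathbb Ee^{-\theta X}=\int(1-e^{-\phi})p_+-\int(e^\phi-1)p_-=\int(1-e^{-\phi})e^{-x}\min(x,\delta)-\int\kappa(\phi)p_-.$$

The density $p_+$ is nondecreasing in $\delta$ and $p_-$ is nonincreasing, so the worst case is $\delta=f$. There the expression is at most

$$\frac{\theta f}{1+\beta}-\frac{\theta^2e^{-(1+2\beta)f}}{(1+2\beta)(3+2\beta)},$$

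with equality up to $O(f^3)$ when $\theta=O(f)$. Maximizing over $\theta$ gives

$$\rho(X)=\frac{(1+2\beta)(3+2\beta)}{4(1+\beta)^2}f^2+O(f^3),$$

which is the stated value.

The method succeeds if the correct resolution wins on every quartet. A union bound therefore gives the lower bound for every $n$. Lemma 1 gives the upper bound. ∎

### An inequality for exponential scores

**Lemma 2.** *For $B,\nu>0$ and $\phi(x)=Be^{-\nu x}$,*

$$\int_{-f}^\infty\min(x+f,f)(1-e^{-\phi})\,dx-\int_0^\infty x\,\kappa(\phi)\,dx\le f^2.$$

*Proof.* Define

$$j_-(A)=\int_0^A\frac{1-e^{-z}}z\,dz,\qquad j_+(A)=\int_0^A\frac{e^z-1}z\,dz,\qquad J_\pm(A)=\int_0^A\frac{j_\pm(z)}z\,dz.$$

With $A=Be^{\nu f}$, the left side of the lemma equals

$$\int_{-f}^\infty(x+f)(1-e^{-\phi})\,dx-\int_0^\infty x(e^\phi-1)\,dx=\frac{J_-(A)-J_+(B)}{\nu^2}.$$

We must therefore show that $J_-(A)-J_+(B)\le\log^2(A/B)$.

Both $j_\pm$ are increasing bijections of $(0,\infty)$. Define $A_p,B_p$ by $j_-(A_p)=j_+(B_p)=p$. Substitute $r=\coth(z/2)$ and write $\Lambda(r)=\sinh(z)/z$, which decreases in $r$. Shifting $r$ by one in the integral for $j_+$, we obtain

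$$p=\int_{\coth(A_p/2)}^\infty\frac{2\Lambda(r)}{r(r+1)}\,dr=\int_{\coth(B_p/2)-1}^\infty\frac{2\Lambda(r+1)}{r(r+1)}\,dr.$$

The second integrand is smaller, so $\coth(B_p/2)-1\le\coth(A_p/2)$. Hence $\Delta(p)=\log(A_p/B_p)$ satisfies

$$\Delta'(p)=\frac1{1-e^{-A_p}}-\frac1{e^{B_p}-1}=1+\frac{\coth(A_p/2)-\coth(B_p/2)}2\ge\frac12.$$

Since $\Delta(0+)=0$, we have $\Delta(p)\ge p/2$, and

$$J_-(A_p)-J_+(B_p)=\int_0^pz\Delta'(z)\,dz=p\Delta(p)-\int_0^p\Delta\le p\Delta(p)-\frac{p^2}4.$$

Choose $p=j_-(A)$. The function $J_+(B)$ is convex in $\log B$, so $J_+(B)\ge J_+(B_p)+p\log(B/B_p)$. Therefore

$$J_-(A)-J_+(B)\le p\log(A/B)-p^2/4\le\log^2(A/B).\qquad∎$$

### Comparing two species trees

Let $q_1=ab|cd$, $q_2=ac|bd$ and $\psi=w(q_1,\cdot)-w(q_2,\cdot)$. Write $\psi_i(\ell,s)$ for the value of $\psi$ on the tree with topology $q_i$, terminal lengths $\ell\in\mathbb R^4$ and internal length $s$. For a species $o$, let $o_i$ be its sibling in $q_i$, let $e_o$ be its coordinate vector, and put $v_o=\mathbf 1-2e_o$.

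Define $S_i(o,y,h)$ as the caterpillar with unrooted topology $q_i$ and outgroup $o$, with the following lengths.

- The branch above its cherry has length $f$ and ends at the common ancestor of the three ingroup species. We place this ancestor at time $0$.
- The branch from time $0$ to the root has length $h\ge f$.
- The path from each leaf $j$ to the ancestor at time $0$ has length $y_j$.

This tree is in $\mathcal S_{4,f}$ whenever $y_o>h$ and the other coordinates of $y$ exceed $f$.

Suppose that the cherry pair of $S_i$ coalesces at time $t$, the third ingroup lineage joins at time $t+s<h$, and the outgroup joins at time $h+u$. The resulting unrooted gene tree $G_i$ has topology $q_i$, internal length $s$ and terminal lengths

$$y+tv_o+2ue_o+s(e_{o_i}-e_o).\tag{1}$$

On $\{u>0,\ s>0,\ 0<t+s<h\}$, define the measures

$$dD=e^{-f-2t-s-u}\mathbf 1_{-f<t<0}\,dt\,du\,ds,\qquad dN=e^{-f-3t-s-u}\mathbf 1_{t>0}\,dt\,du\,ds.$$

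Under $S_i$, a coalescence in the short branch has probability $1-e^{-f}$. This part of the gene tree law includes the image of $D$ under $G_i$. The remaining part is the same for $S_1$ and $S_2$. It includes the images of $N$ under both $G_1$ and $G_2$.

Put $F=|\psi(G_1)-\psi(G_2)|$. For a set $\Omega$ of triples $(t,u,s)$, call $\operatorname{miss}(\Omega)=1-e^{-f}-D(\Omega)$ its missing mass.

**Lemma 3.** *If $w$ has rate greater than $\iota>0$ on both trees $S_i(o,y,h)$, there is $\sigma=\sigma(o,y,h)>0$, measurable in $y$, such that*

$$\int|\psi(G_i)|\,dN\le\sigma\qquad(i=1,2),\tag{2}$$

*and, for all measurable $\Omega,\Omega'$,*

$$\iota-\operatorname{miss}(\Omega)\le\int_\Omega(1-e^{-F/\sigma})\,dD-\int_{\Omega'}\kappa(F/\sigma)\,dN.\tag{3}$$

*Proof.* Let $G$ and $G'$ be gene trees of $S_1$ and $S_2$. There are $\sigma_1,\sigma_2>0$ such that $\mathbb Ee^{-\psi(G)/\sigma_1}$ and $\mathbb Ee^{\psi(G')/\sigma_2}$ are less than $1-\iota$. By convexity of the moment generating function, they can be taken rational. Choosing the first such pair in a fixed enumeration makes the choice measurable. Put $\sigma=\sigma_1+\sigma_2$.

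The inequality $|z|\le\sigma_1e^{-z/\sigma_1}+\sigma_2e^{z/\sigma_2}$ gives (2).

Convexity of the exponential, with weights $\sigma_i/\sigma$, shows that under any coupling,

$$\iota<\mathbb E\big[1-e^{-(\psi(G)-\psi(G'))/\sigma}\big].\tag{4}$$

Let $(G,G')$ equal $(G_1,G_2)$ with measure $D+N$, and $(G_2,G_1)$ with measure $N$. Let $G=G'$ on the rest of the common part, and couple the remainder arbitrarily.

The two copies of $N$ together contribute $-\int\kappa(F/\sigma)\,dN$ to (4). On $\Omega$, the integrand against $D$ is at most $1-e^{-F/\sigma}$. On the missing mass it is at most one. This gives (3). ∎

### Proof of Theorem 1

By Lemma 1 we may take $n=4$. Suppose that $\rho(w,S)>\iota>f^2e^f$ for all $S\in\mathcal S_{4,f}$, and fix $\iota_1\in(f^2e^f,\iota)$. Put

$$I=[1/R,R],\qquad\Omega=\{-f<t<0,\ 0<u\le R,\ s\in I\}.$$

For $h\ge2R$, the value $D(\Omega)$ does not depend on $h$. Choose $R>1$ so that $\operatorname{miss}(\Omega)\le\iota-\iota_1$.

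Constants $C$ and $K$ below depend only on $f$, $\iota_1$ and $R$, and $C$ may change from line to line. We write $\mathcal B(p,r)=p+[-r,r]^4$ and use $|\cdot|$ for the Euclidean norm.

**Step 1: the score varies at most exponentially.** For $y$ with all coordinates large, put

$$U_o(y)=\sum_{i=1}^2\int_{[0,f]\times[0,R]\times I}|\psi(G_i)|\,dt\,du\,ds.$$

By (2), $U_o(y)\le C\sigma(o,y,h)$ whenever $2R\le h<y_o$.

Let $\xi\in[1-f,1+f]$. Removing $\{u<\xi f\}$ from $\Omega$ adds at most $\xi f^2\le f^2e^f$ to the missing mass. Apply (3) to what remains, with $\Omega'$ empty. The density of $D$ is at most one and $1-e^{-z}\le z$, so (1) gives

$$(\iota_1-f^2e^f)\,\sigma(o,y,h)\le U_o\big(y-f(v_o-2\xi e_o)\big).\tag{5}$$

Taking $h=2R$, we conclude that for all $y$ with coordinates at least $20R$,

$$U_o(y)>0,\qquad U_o\big(y+f(v_o-2\xi e_o)\big)\le C\,U_o(y).\tag{6}$$

Next we pass to a quantity that does not depend on the outgroup. Let $H$ be the measure on $(0,\infty)^4$ with density $\sum_i\int_I|\psi_i(\ell,s)|\,ds$, which is locally bounded. In the definition of $U_o$, formula (1) moves each coordinate of $y$ by at most $2R$. By Fubini's theorem,

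$$H(\mathcal B(p,r-2R))\le\frac1{fR}\int_{\mathcal B(p,r)}U_o\le H(\mathcal B(p,r+2R)).$$

Applying (6) $m$ times therefore gives

$$H\big(\mathcal B(p+mf(v_o-2\xi e_o),r)\big)\le C^mH(\mathcal B(p,r+4R)),$$

provided that the coordinates of $p$ exceed $C(1+m+r)$.

Use this inequality once for each of the four outgroups, with parameters $\xi_o$. Since $\sum_ov_o=2\cdot\mathbf 1$, the total displacement has coordinates $2mf(1-\xi_o)$. It can be made equal to any $z\in\mathbb R^4$, with $m=1+\lfloor|z|/(2f^2)\rfloor$.

Put $r_0=1+16R$ and $E(p)=H(\mathcal B(p,r_0))$. We have shown that $H(\mathcal B(p+z,1))\le C^{4m}E(p)$. Cover a cube of radius $r_0$ by cubes of radius one. For some $K\ge1$, we obtain

$$0<E(p+z)\le e^{K(1+|z|)}E(p)\tag{7}$$

whenever all coordinates of $p$ exceed $K(1+|z|)$.

**Step 2: a tilted cube with a light boundary.** We claim that for all $b,\eta>0$ there are $p$, $r>b$ and $\mu\in\mathbb R^4$ with $|\mu|\le4K$ such that

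$$0<M(r+b)\le(1+\eta)M(r-b),\qquad\text{where }M(r)=\int_{\mathcal B(p,r)}e^{\langle\mu,\ell-p\rangle}\,dH(\ell).\tag{8}$$

Moreover, all coordinates on $\mathcal B(p,r+b)$ can be made as large as we wish.

Take $m$ large, and then $p_0$ with all coordinates sufficiently large. The function $E$ is continuous, so we can let $p$ maximize

$$\log E(p)-|p-p_0|^2/m^2\quad\text{over }|p-p_0|\le3Km^2.$$

Comparison with $p_0$ and (7) give $|p-p_0|^2/m^2\le K(1+|p-p_0|)$. Hence $|p-p_0|\le2Km^2$.

Put $\mu=-2(p-p_0)/m^2$. For $|z|\le m$, the point $p+z$ is admissible, and maximality gives $e^{\langle\mu,z\rangle}E(p+z)\le e\,E(p)$. By covering, $M(m/2)\le Cm^4E(p)$. Also $M(r_0)\ge E(p)/C$.

If (8) failed for every $r\in[r_0+b,m/2-b]$, the ratio $M(m/2)/M(r_0)$ would be exponential in $m$. This is impossible for large $m$, which proves the claim.

**Step 3: averaging makes the score exponential.** Fix $R'\ge R$ and $\eta>0$. Apply Step 2 with $b=4R'$, keeping all coordinates above $20R'$.

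Choose as outgroup a species $o$ for which $\mu_o$ is largest. Then

$$\alpha:=\langle\mu,v_o\rangle\le2\mu_o=:\beta.\tag{9}$$

Take $h=2R'$ and $\Omega'=\{t,u>0,\ t+u<R',\ s\in I\}$. Put

$$\omega(y)=e^{\langle\mu,y-p\rangle}\mathbf 1_{\mathcal B(p,r)}(y),\qquad Z=\int\omega(y)\,\sigma(o,y,h)\,dy.$$

By (5) and local boundedness, $Z$ is finite. Since $\sigma\ge U_o/C$, Fubini's theorem gives $Z\ge M(r-2R)/C\ge M(r-b)/C$.

Average (3) over $y$ with probability density $\omega\sigma/Z$. The function $1-e^{-z}$ is concave and $\kappa$ is convex. With $\bar F(t,u,s)=Z^{-1}\int\omega F\,dy$, Jensen's inequality gives

$$\iota_1\le\int_\Omega(1-e^{-\bar F})\,dD-\int_{\Omega'}\kappa(\bar F)\,dN.\tag{10}$$

By (1), $F=\Phi(y+z,s)$, where $z=tv_o+2ue_o$ and

$$\Phi(\ell,s)=\big|\psi_1(\ell+s(e_{o_1}-e_o),s)-\psi_2(\ell+s(e_{o_2}-e_o),s)\big|.$$

Consequently,

$$\bar F=e^{-\alpha t-\beta u}\cdot\frac1Z\int_{\mathcal B(p+z,r)}e^{\langle\mu,\ell-p\rangle}\Phi(\ell,s)\,d\ell.$$

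On $\Omega\cup\Omega'$, the cube $\mathcal B(p+z,r)$ lies between $\mathcal B(p,r-3R')$ and $\mathcal B(p,r+3R')$. Let $g(s)$ and $g(s)+\varepsilon(s)$ be the normalized integrals over these two cubes. By (8),

$$\int_I\varepsilon(s)\,ds\le\frac CZ\big(M(r+b)-M(r-b)\big)\le C\eta.$$

Put $x=t+u$. We have $t<0$ on $\Omega$ and $t>0$ on $\Omega'$, so (9) gives

$$\bar F\le g(s)e^{-\beta x}+C\varepsilon(s)\ \text{ on }\Omega,\qquad\bar F\ge g(s)e^{-\beta x}\ \text{ on }\Omega'.$$

We may therefore replace $\bar F$ by $g(s)e^{-\beta x}$ in (10), after adding $C\eta$ to its right side.

**Step 4: bounding the exponential score.** In the variables $(x,s)$, the density of $D$ on $\Omega$ is at most $e^{-s-x}\min(x+f,f)$, and it vanishes unless $-f<x<R$. The density of $N$ on $\Omega'$ is

$$e^{-s-f-2x}\sinh x\ge xe^{-s-f-2x}\qquad(0<x<R').$$

Let $\zeta=e^{-x-f}\le1$. For $z\ge0$ we have $\zeta(1-e^{-z})\le1-e^{-\zeta z}$ and $\zeta^2\kappa(z)\ge\kappa(\zeta z)$. Hence

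$$e^{-x}(1-e^{-z})\le e^f(1-e^{-\zeta z}),\qquad e^{-f-2x}\kappa(z)\ge e^f\kappa(\zeta z).$$

Apply these inequalities with $z=g(s)e^{-\beta x}$. We get

$$\iota_1\le C\eta+e^f\int_Ie^{-s}\,\Gamma_{R'}\big(e^{-f}g(s),\beta+1\big)\,ds,$$

where

$$\Gamma_{R'}(B,\nu)=\int_{-f}^R\min(x+f,f)\big(1-e^{-Be^{-\nu x}}\big)\,dx-\int_0^{R'}x\,\kappa(Be^{-\nu x})\,dx.$$

Consider the region $B\ge0$, $|\nu|\le8K+1$. There $\Gamma_{R'}$ is continuous, vanishes at $B=0$, and is nonincreasing in $R'$. It is negative for all large $B$, uniformly in $\nu$ and $R'$.

Letting $\eta\to0$ shows that its maximum on this region is at least $\iota_1e^{-f}$. The sets $\{\Gamma_{R'}\ge\iota_1e^{-f}\}$ are therefore nonempty, compact and nested, so they share a point $(B,\nu)$. At this point $B>0$. Also $\nu>0$, because otherwise the second integral diverges as $R'\to\infty$.

Lemma 2 now gives $\iota_1e^{-f}\le f^2$, contradicting the choice of $\iota_1$. This proves the upper bound. The minimax statement follows from Proposition 2 by taking $\gamma$ arbitrarily large. ∎

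### Proof of Theorem 2

Fix $\iota_1$ strictly between $f(e^{3f}-1)/4$ and $\iota$, so that

$$\chi:=e^{-3f}(1+4\iota_1/f)>1.$$

Let $Y$ be a large multiple of $f$, take $o=d$, and put $y_\tau=(\tau,\tau,\tau,8Y-\tau)$. For $\tau\in[Y,2Y]$, the trees $S_i(d,y_\tau,4Y-\tau)$ are ultrametric with height $4Y$. Since $y_\tau=y_0+\tau v_d$, the function $F$ depends only on $(\tau+t,u,s)$.

Let $V(\tau)$ and $W(\tau)$ be the integrals of $F^2$ against $D$ and $N$, respectively, over $\{\tau+t+s<3Y\}$. This set has missing mass at most $e^{-Y}\le\iota-\iota_1$. The first integral in (3) is at most $f$, so $W(\tau)$ is finite. By (3) and the Cauchy–Schwarz inequality,

$$\iota_1\le\sqrt{fV(\tau)}/\sigma-W(\tau)/\sigma^2.$$

Hence $V(\tau)>0$ and $fV(\tau)\ge4\iota_1W(\tau)$.

In the time coordinate $t$ of $\tau$, the measure $N$ belonging to $\tau-f$ has density $e^{-f-3(t+f)-s-u}$ for $t>-f$. This is at least $e^{-3f}$ times the density of $D+N$ belonging to $\tau$. Thus, for $\tau\in[Y+f,2Y]$,

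$$W(\tau-f)\ge e^{-3f}\big(W(\tau)+V(\tau)\big)\ge\chi W(\tau).$$

It follows that

$$0<V(2Y)\le e^{3f}\chi^{1-Y/f}\,W(Y).\tag{11}$$

Now take the species trees $S_i(d,y_{2Y},2Y)$ and put $\pi=\chi^{-Y/(2f)}$. Let each gene use the terminal lengths of $S_i(d,y_\tau,2Y)$, where $\tau$ equals $Y$, $2Y$ or $3Y$ with probabilities $\pi$, $1-2\pi$ and $\pi$. The resulting multipliers have mean one and differ from one by at most one. Their variance is at most $2\pi$.

Suppose that the rate exceeds $\iota'>0$ under both mixtures. Then (4) holds for the mixtures with $\iota'$ and some $\sigma$. Use the coupling of Lemma 3 within each class of genes. The three classes contribute at most

$$\pi\big(1-W(Y)/\sigma^2\big),\qquad e^{-Y}+\sqrt{fV(2Y)}/\sigma,\qquad\pi.$$

In the first class, the condition $t+s<h=2Y$ is exactly the restriction that defines $W(Y)$. Maximizing the sum over $\sigma$ gives

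$$\iota'\le2\pi+e^{-Y}+\frac{fV(2Y)}{4\pi W(Y)}.$$

By (11), this is at most $Ce^{-c_0Y}$ with $c_0=\min\{1,(\log\chi)/(2f)\}$. So one of the two mixtures has rate at most $Ce^{-c_0Y}$. ∎

### Proof of Proposition 3

For (i) and (ii), fix a quartet or a triplet. Let $t$ be the time from the earliest moment at which two of its lineages can coalesce to the first actual coalescence. The density of $t$ is at most $6$, and $P(t\ge f)\le e^{-f}$. When $t<f$, the gene tree has the correct resolution.

Whatever the resolution, its weight is the same constant times $e^{-j\gamma t}$, with $j=2$ in (i) and $j=3$ in (ii). Choose $\theta$ so that $\theta$ times the weight equals $e^{-j\gamma(t-f)}$. For the difference $X$ between the correct and a wrong resolution,

$$\mathbb Ee^{-\theta X}\le e^{-f}+6\int_0^\infty\exp(-e^{j\gamma x})\,dx+6\int_0^\infty\big(\exp(e^{-j\gamma x})-1\big)\,dx=e^{-f}+O(1/\gamma).$$

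A union bound over quartets or triplets proves (i) and (ii).

For (iii), each minimum distance exceeds the species tree distance by twice an exponential variable of rate $k$. A quartet $ab|cd$ is resolved correctly if the variables for $ab$ and $cd$ sum to less than $f$. Label it so that $ab$ is a rooted cherry. The first variable, truncated at $f$, is determined by events in the branch above that cherry, so it is independent of the second. The failure probability is therefore at most $\binom n4(1+kf)e^{-kf}$. ∎
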